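# Swept Memory Trees: Exact Self-Consistency in Nearly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A Contextual Memory Tree stores memories at the leaves of a tree of learned classifiers. Its operations take logarithmic time provided that every classifier stays balanced, and stored memories are guaranteed to be retrievable only in the limit of unbounded work per insertion. We introduce the Swept Memory Tree (SMT), which asks only that a classifier split its own training set in constant proportions. Under any sequence of insertions, removals and reward updates, every stored key is routed to its own memory. With $n$ memories, queries take $O(\log n(\log\log n)^2)$ time in the worst case and $O(\log n)$ time on average over the stored keys. All other operations take $O(\log n(\log\log n)^2)$ amortized time. To our knowledge, the best previous insertion bound for self-consistent trees of arbitrary classifiers with comparable depth was the $O(\log^2 n)$ of partial rebuilding.

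## 1 Introduction

People recall old experiences quickly, and learning something new seldom puts those experiences out of reach. A learned memory should behave in the same way. The Contextual Memory Tree (CMT) of Sun et al. (2019) pursues this goal with a binary tree in which each internal node holds a classifier, called a *router*. A memory $z=(x,\omega)$ has a key $x$ and a value $\omega$. We consider four operations:

1. **Query** routes a key to a leaf and returns the memories there that a learned scorer ranks highest.
2. **Update** reports the reward earned by a returned memory.
3. **Insert** stores a new memory.
4. **Remove** discards a memory.

The main result of Sun et al. (Theorem 3.4) is conditional. Suppose every router has at least a $1/K$ fraction of its memories on each side. Then, after $T$ insertions, Query costs $O((K+c)\log T)$ and Insert costs $O(d(K+c)\log T)$. Here $c$ controls the leaf size and $d$ is the number of memories rerouted per insertion. Their Theorem 3.3 derives balance from a bound on each router's training error, by an argument that covers insertions but not the removals made by rerouting.

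A second difficulty is that training a router can strand memories on its wrong side. *Self-consistency*, the property that a stored key leads back to its memory, is proved for CMT only with convergent routers and $d\to\infty$. In that limit the time bound is lost.

We obtain exact self-consistency and nearly logarithmic time together, with no assumption on how a router treats keys outside its training set. The price is amortization and a factor of $(\log\log n)^2$.

| | Query | Insert | Self-consistent |
|---|---|---|---|
| CMT | $\log n$, if routers stay balanced | $d\log n$, same condition | as $d\to\infty$ |
| Frozen routers | up to $n/\log n$ | up to $n/\log n$ | yes |
| Logarithmic method | $\log^2 n$ | $\log^2 n$ | yes |
| Partial rebuilding | $\log n$ | $\log^2 n$ | yes |
| **SMT** | $\log n(\log\log n)^2$ | $\log n(\log\log n)^2$ | yes |
| **SMT**, any fixed $\varepsilon>0$ | $\log n\log\log n$ | $\log^{1+\varepsilon}n$ | yes |

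*Table 1: Orders of growth for constant $K$ and $c$. Insertion bounds in the last four rows are amortized.*

The idea is to repair a subtree by placing new routers above it and keeping the old ones underneath. Each new level costs time linear in the subtree's size, but old routers accumulate. We push them toward the leaves in bundles, on a schedule that discards each of them after $O(\log\log n)$ moves.

### 1.1 Existing Approaches

A **hash map** recovers exact keys but gives no help with a key that differs slightly from a stored one. We therefore require, as CMT does, that retrieval go through the routers.

**Online learned trees** such as CMT encourage balance through the labels on which routers are trained, following Beygelzimer et al. (2009). **Frozen routers** are used in Eigen Memory Trees (Rucker et al., 2022). They give self-consistency, but increasing keys on a line produce a tree whose depth is proportional to its number of leaves. Khanna et al. (2026) study the complementary problem of learning good balanced cuts for a fixed dataset.

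**Rotations**, and related designs such as divided k-d trees (van Kreveld & Overmars, 1991), rely on an order among the splits. Arbitrary classifiers have no such order.

The closest general technique is **partial rebuilding** (Overmars, 1983; Galperin & Rivest, 1993; Andersson, 1999), which remains standard for dynamic k-d trees (Blelloch et al., 2018; Men et al., 2025). An insertion pays $O(\log n)$ toward rebuilding each of its $O(\log n)$ ancestors. The **logarithmic method** (Bentley & Saxe, 1980) has the same insertion cost and slower queries. **Fully dynamic decision trees** (Bressan et al., 2023; Bressan & Sozio, 2023) also rebuild subtrees. They keep every split close to a greedy split, which we do not attempt, and their update bounds contain a factor of at least $\log^3 n$.

Several of our ingredients are borrowed:

- Dividing a subtree along a new cut is the forced split of K-D-B-trees (Robinson, 1981), and also appears in randomized k-d trees (Duch et al., 1998).
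- Our node capacities follow weight-balanced B-trees (Arge & Vitter, 2003), and our epochs are global rebuilding (Overmars, 1983).
- The schedule uses the index pattern of Fenwick (1994), and bundles are selected by ball growing (Awerbuch, 1985).

Our contribution is the scheme for retiring old routers, and the proof that retiring them generates less new work than it disposes of.

## 2 The Swept Memory Tree

An SMT has routers $g:\mathcal X\to\{-1,1\}$ at its internal nodes, memories at its leaves, and a global scorer $f$. Keys are distinct. An installed router never changes, and the tree learns by installing new ones.

**Definition 2.1.** A **$K$-splitter** is a procedure Train that, given a set $S$ of at least two memories, returns in $O(|S|)$ time a router sending at least $|S|/K$ of their keys to each side.

Train may use values, past rewards, earlier routers and randomness. Its router may behave adversarially outside $S$. We assume $K$ is known. Section 4.1 shows that $K=3$ is always achievable with linear routers.

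As in Sun et al., routers and memories occupy unit space. Evaluating a router, evaluating or updating $f$, and passing a reward to the learner each take unit time. We write $\log x$ for $\max\{1,\log_2x\}$.

### 2.1 Data Structures

The *size* $|v|$ of a node is the number of memories beneath it. Time is divided into *epochs*. An epoch that starts with $N$ memories uses the parameters

$$
L=2^t,\qquad \theta_j=4^j\lceil c\log N\rceil,\qquad h=\lceil K\ln 8\rceil,\qquad q_i=16\kappa h\,2^i .
$$

Here $t\ge1$ is the least integer with $4^L\ge 2N+1$, and $c>0$ is the leaf multiplier. The integer $\kappa\ge1$ trades query time against insertion time.

Each node stores its size and one of the following *tags*:

- a **fresh** tag $(j,*)$, where $1\le j\le L$;
- a **retired** tag $(j,i)$, where $0\le j<L$, $0\le i\le t$ and $2^i$ divides $j$.

We call $j$ the *level* and $i$ the *grade*. The order $\prec$ lists tags by decreasing level, and within a level by increasing grade with $*$ last. For $L=4$ the order is

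$$
(4,*),\ (3,0),\ (3,*),\ (2,0),\ (2,1),\ (2,*),\ (1,0),\ (1,*),\ (0,0),\ (0,1),\ (0,2).
$$

Every tag $\ell$ except the last one, $(0,t)$, has a *target* $\ell^+$:

$$
(j,*)^+=(j-1,0),\qquad (j,i)^+=\left(2^{i+1}\lfloor j/2^{i+1}\rfloor,\ i+1\right).
$$

Between operations, a nonempty tree satisfies four invariants.

- **(I1)** Internal nodes have two children, leaves are nonempty, and each memory lies in the leaf to which its key is routed.
- **(I2)** Tags are nondecreasing in $\prec$ along every root-to-leaf path. The leaves are exactly the nodes tagged $(0,t)$.
- **(I3)** A node of level $j$ has size at most $2\theta_j$. It is *full* if equality holds.
- **(I4)** A path has at most $h$ nodes with any one fresh tag, and at most $2q_i$ nodes with any one retired tag of grade $i<t$.

### 2.2 Algorithms

Let $S$ be a nonempty subset of the memories of a tree $T$. The *restriction* $T|S$ is formed by deleting the other memories, deleting nodes with nothing beneath them, and splicing out nodes left with one child. Surviving nodes keep their routers and tags. This takes $O(|T|)$ time and evaluates no router.

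Push places new routers above $T$ until it has been divided into small *pieces*.

```
Algorithm 1  Push(tree T, level j, level a)
1  if |T| ≤ θ_a: return T                         (T is a piece)
2  g ← Train(memories of T)
3  S₋, S₊ ← the memories that g sends left and right
4  k ← min(j, least k with |T| ≤ θ_k)
5  return a new node with router g, tag (k,*), and children
       Push(T|S₋, j, a) and Push(T|S₊, j, a)
```

Sweep moves the top of a subtree to the target tag. That tag may now occur too often on a path, so Sweep chooses a depth in each piece and sweeps again from there.

```
Algorithm 2  Sweep(node u, tag ℓ),  where j = level of ℓ and (a,i) = ℓ⁺
1  in the subtree of u, replace every tag that precedes ℓ⁺ by ℓ⁺
2  if a < j: replace that subtree T by Push(T, j, a)
   else: the subtree is the only piece
3  for each piece Q:
4     if i = t: replace Q by one leaf holding its memories; continue
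5     M_y ← total size of the nodes tagged ℓ⁺ at depth y of Q;  q ← q_i
6     if M_q ≥ M_0/2: y ← 0
      else if M_{2q} ≥ M_q/2: y ← q
      else: y ← 2q
7     for each node v tagged ℓ⁺ at depth y of Q: Sweep(v, ℓ⁺)
```

The public operations start sweeps through Renew.

```
Algorithm 3  Renew(key x, level j)
1  u ← first node on the path of x whose tag is ⪰ (j,*)
2  Sweep(u, (j,*))

Algorithm 4  Insert(memory z)
1  while the path of z.x contains a full node, of level j say:
2     Renew(z.x, j+1)
3  add z to the leaf reached by z.x and update the sizes on its path

Algorithm 5  Update(key x, memory z, reward r)
1  update f with (x,z,r) and pass (x,z,r) to the learner
2  s ← number of Update calls in this epoch, including this one
3  for each j in 1..L such that θ_j divides s: Renew(x, j)
```

Query routes its key to a leaf and returns the best memories there according to $f$. The exploration step of CMT can be added at the cost of one more path. Remove routes its key, deletes the memory, and updates the sizes on the path. If the leaf becomes empty, it is deleted and its parent is spliced out. An insertion into an empty tree creates a leaf.

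An epoch begins by putting all memories in a single leaf $T$ and calling $\mathrm{Push}(T,L,0)$. We maintain the sum $P$ of the sizes of the internal nodes, which equals the sum of the depths of the memories. A new epoch begins whenever an operation leaves $n\notin[N/2,2N]$ or $P>4hLn$. In particular, no node of level $L$ is ever full.

## 3 Properties

An SMT is incremental and uses $O(n)$ storage (Appendix A.1). It keeps learning even when nothing is inserted. Every $\theta_j$-th Update calls Renew at level $j$, which installs a newly trained router whenever the selected node has more than $\theta_{j-1}$ memories. The reward earned depends on the learner, and we prove no bound on it.

**Definition 3.1.** A tree is **self-consistent** if every stored key is routed to the leaf that holds its memory.

Sun et al. assume in their self-consistency theorem that $f$ ranks each memory first for its own key. Under that assumption, Definition 3.1 implies that querying a stored key returns its memory, which is their definition.

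### 3.1 Computational Time

We first bound the depth and then the cost of maintaining it. Both theorems hold for every $K$-splitter and every sequence of operations, including sequences chosen adaptively.

**Theorem 3.2 (Depth bound).** After every operation, an SMT is self-consistent, its leaves hold at most $2\lceil c\log N\rceil$ memories each, and its depth is at most

$$
D=hL(1+32\kappa t)=O(\kappa K\log n\log\log n).
$$

The mean depth of the stored memories is at most $4hL=O(K\log n)$.

Appendices A.2 and A.3 contain the proof. Individual nodes may be very unbalanced, since the argument counts the nodes carrying each tag.

**Theorem 3.3 (Computational time).** Starting from an empty SMT, Query takes $O(D+c\log n)$ time in the worst case. Insert, Remove and Update take

$$
O\!\left(D\,(1+1/\kappa)^t+c\log n\right)
$$

amortized time, including all training. In particular:

1. With $\kappa=t$, all four bounds are $O\big(K\log n(\log\log n)^2+c\log n\big)$.
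2. With $\kappa=\lceil2/\varepsilon\rceil$ for a fixed $\varepsilon\in(0,1]$, Query takes $O(K\log n\log\log n+c\log n)$ time and the other operations take $O(K\log^{1+\varepsilon}n+c\log n)$ amortized time.

In both cases, a query for a uniformly random stored key takes $O((K+c)\log n)$ expected time.

The proof is in Appendix A.4. Here $n$ is the current number of memories, however many were inserted in the past. Any binary tree with leaves of size $O(\log n)$ has mean depth $\Omega(\log n)$. Thus, for constant $K$ and $c$, part 1 is within $O((\log\log n)^2)$ of the cost of routing alone.

The worst-case bounds of Sun et al. can also be kept for as long as their balance hypothesis holds. Begin in a passive mode in which Insert only splits overfull leaves and Update runs only its first line. While every node has a $1/K$ fraction on each side, the depth is at most $K\ln n$, and Insert and Query take $O((K+c)\log n)$ worst-case time. At the first violation or removal, start the first epoch and charge its $O(Kn\log n)$ cost to the preceding insertions.

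## 4 Applications

### 4.1 Application: Linear Routers

The implementations of CMT and Eigen Memory Trees both use linear routers. For these, Definition 2.1 places no condition on the data.

Let the keys be distinct points of $\mathbb R^p$, with exact real arithmetic. Take any rule that proposes a direction from $S$ in $O(p|S|)$ time, such as a fixed number of gradient passes or power iterations. Add an arbitrarily small Gaussian perturbation, so that the projections of the keys are almost surely distinct. Then threshold at the median, found by linear-time selection (Blum et al., 1973). Each side receives at least $\lfloor|S|/2\rfloor\ge|S|/3$ keys, which gives the following.

**Corollary 4.1.** For any such rule, constant $c$, and any stream of distinct keys in $\mathbb R^p$, an SMT with linear routers is almost surely self-consistent at all times. It uses $O(p\log n(\log\log n)^2)$ amortized time per operation if the scorer takes $O(p)$ time per call.

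### 4.2 Application: Retrieval from Perturbed Keys

Consistency through routing also helps with inexact queries. Fix the tree, choose a stored memory $z$ uniformly, and let $x'$ be a random perturbation of its key. Suppose that, given $z$, each router on its path separates $x'$ from $z.x$ with probability at most $\eta$. By Theorem 3.2 and a union bound, $x'$ reaches the leaf holding $z$ with probability at least $1-4hL\eta=1-O(\eta K\log n)$.

## 5 Conclusion

A tree of arbitrary learned routers can stay exactly self-consistent at nearly logarithmic cost, even when its routers fail to balance new data. Our constants are large, and we have not tested the structure experimentally. It remains open whether the amortized bounds can be made worst-case, and whether depth $O(\log n)$ is compatible with insertion time $o(\log^2n)$ for arbitrary splitters.

## A Theorems and Proofs

### A.1 Storage and Incrementality

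By (I1), a tree on $n$ memories has fewer than $2n$ nodes. Copies of a node share its router, which is freed when no node refers to it. Push discards each tree once its two restrictions have been formed, so the trees awaiting processing hold disjoint sets of memories. Storage is therefore $O(n)$, apart from any reward history the learner chooses to keep. No operation uses knowledge of later ones.

### A.2 Partitioning

In $T|S$, the path of each remaining memory is a subsequence of its path in $T$, with the same decisions at the surviving nodes. No size increases. Hence restriction, and in particular Remove, preserves each of (I1)–(I4).

**Lemma A.1.** Let $a<j$, and let $T$ satisfy (I1) with $|T|\le2\theta_j$. Then $\mathrm{Push}(T,j,a)$ preserves (I1) and takes $O(h(j-a)|T|)$ time. Its pieces are restrictions of $T$ of size at most $\theta_a$. Its new nodes have the following properties:

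1. Their levels lie in $(a,j]$ and are nonincreasing along each path.
2. Those of level $k<j$ have size at most $\theta_k$.
3. A path contains at most $h$ of each level.

*Proof.* Each memory is placed on the side chosen by the new router, and restriction preserves (I1). The claim about pieces and properties 1 and 2 follow from lines 1 and 4.

A new node of level $k$ has size in $(\theta_{k-1},2\theta_k]=(\theta_{k-1},8\theta_{k-1}]$. Each of its children has at most a $1-1/K$ fraction of that size. If a path has $s$ such nodes, then $8(1-1/K)^{s-1}>1$. Thus $s-1<K\ln8$, and so $s\le h$.

Each new node costs time linear in its size, and each memory lies beneath at most $h(j-a)$ new nodes. This gives the time bound. ∎

**Lemma A.2.** Let $\ell$ have level $j$ and target $\ell^+=(a,i)$. Then $\ell\prec\ell^+$ and $0\le j-a\le2^i$. Among the tags $\ell'$ with $\ell\preceq\ell'\prec\ell^+$, the retired ones have grade less than $i$, and the fresh ones are exactly $(k,*)$ for $a<k\le j$. If $a=j$, the only such tag is $\ell$.

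*Proof.* If $\ell$ is fresh, or if $a=j$, then $\ell^+$ immediately follows $\ell$ and the claims hold. Otherwise $\ell=(j,i-1)$ and $a=j-2^{i-1}$ is divisible by $2^i$. No integer in $(a,j]$ is divisible by $2^i$, so retired tags at these levels have grade less than $i$. The tags of level $a$ that precede $(a,i)$ are also retired tags of grade less than $i$. The claim about fresh tags holds because a fresh tag is last in its level. ∎

### A.3 Depth and Self-Consistency

Call $\mathrm{Sweep}(u,\ell)$ *legal* if:

- the tree satisfies (I1)–(I3);
- the tag of $u$ is $\succeq\ell$, and the tags of its proper ancestors are $\preceq\ell$;
- the subtree of $u$ satisfies (I4), except possibly for the tag $\ell$ when $\ell$ is retired.

**Lemma A.3.** A legal sweep terminates, makes only legal recursive calls, and preserves (I1)–(I3). It replaces the subtree of $u$ by a tree on the same memories that satisfies (I4). All tags in the new subtree are $\succeq\ell$, and strictly so if $\ell$ is retired.

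*Proof.* Let $\ell$ have level $j$ and target $(a,i)$. We use downward induction on $i$. Since $u$ has level at most $j$, we have $|u|\le2\theta_j$, so Lemma A.1 applies if $a<j$.

Consider the subtree after lines 1 and 2. Within each piece, tags are nondecreasing and $\succeq\ell^+$. The new nodes above the pieces have nondecreasing fresh tags, which lie in $[\ell,\ell^+)$ by Lemma A.2. Thus tags are ordered along all paths, and (I1) holds.

The new nodes satisfy (I3) by Lemma A.1 and the bound on $|u|$. If $a<j$, every node retagged in line 1 now has size at most $\theta_a$. If $a=j$, retagging changes no level. No other node grows, so (I3) holds.

The fresh tags above the pieces satisfy (I4) by Lemma A.1. Tags after $\ell^+$ satisfy it because restriction only shortens paths. Only $\ell^+$ remains to be considered.

If $i=t$, every piece has level $0$ and becomes a leaf of size at most $2\theta_0$. This proves the base case.

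If $i<t$, the calls in line 7 act on disjoint subtrees, and each is legal by the preceding paragraphs. By induction, they leave subtrees that satisfy (I4) and contain only tags after $\ell^+$. Before these calls, the nodes tagged $\ell^+$ are closed under taking ancestors within their piece. Hence every such node at depth $y$ or more lies in one of the swept subtrees. Afterwards $\ell^+$ occurs only at depths $0,\dots,y-1$, and so at most $2q_i$ times on a path. ∎

*Proof of Theorem 3.2.* Lemma A.1 establishes the invariants at the start of an epoch, since $N\le\theta_L$.

The sweep made by $\mathrm{Renew}(x,j)$ is legal. The proper ancestors of its node $u$ have tags strictly before $(j,*)$, so they share no tag with the new subtree. By Lemma A.3, Renew preserves all four invariants.

Line 3 of Insert preserves them because no node on the path is full. Lemma A.4 below shows that this line is reached. Remove was covered in Appendix A.2.

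Self-consistency is (I1), and the leaf bound is (I3). There are $L$ fresh tags and $L/2^i$ retired tags of grade $i$. By (I4), the depth is at most

$$
hL+\sum_{i=0}^{t-1}\frac{L}{2^i}\,2q_i=hL(1+32\kappa t).
$$

An epoch starts with $P\le hLN$ and is replaced as soon as $P>4hLn$, which bounds the mean depth. Finally, $n\in[N/2,2N]$ between operations, so $L=O(\log n)$ and $t=O(\log\log n)$. ∎

### A.4 Computational Bound Proof

Fix an epoch and consider its first $m$ operations other than queries.

**Lemma A.4.** For each $1\le j\le L$, these operations call $\mathrm{Renew}(\cdot,j)$ at most $4m/\theta_j$ times.

*Proof.* A *$k$-head* is a node of level $k$ with no proper ancestor of level $k$. Distinct $k$-heads hold disjoint sets of memories. Define

$$
\Psi_k=\sum_{k\text{-heads }v}\max\{0,|v|-\theta_k\}.
$$

At the start of the epoch, every node of level $k$ has size at most $\theta_k$, so $\Psi_k=0$. Adding a memory raises $\Psi_k$ by at most one.

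Suppose a tree is replaced by its restrictions to disjoint sets. Each new $k$-head holds a subset of the memories of one old $k$-head, and these subsets are disjoint. The function $s\mapsto\max\{0,s-\theta_k\}$ is nondecreasing and superadditive, so $\Psi_k$ does not increase. This covers Remove.

Next we show that lines 1, 2 and 4 of a legal sweep increase no $\Psi_k$. Let its tag have level $j$ and its target have level $a$. If $a=j$, the heads and their sizes are unchanged. If $a<j$, there are four cases.

- *$k>j$.* No node of level $k$ is affected.
- *$k<a$.* Nodes of level $k$ undergo only restriction.
- *$a\le k<j$.* Every node of level $k$ in the new subtree has size at most $\theta_k$ and contributes nothing.
- *$k=j$.* The only possible $j$-head in the new subtree is its root, which has size $|u|$. If it is a head and $u$ had level $j$, then $u$ was a head of the same size. If $u$ had a lower level, then $|u|\le2\theta_{j-1}\le\theta_j$ and the root contributes nothing.

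Now suppose Insert finds a full node $v$ of level $j-1$. Any parent of $v$ is strictly larger, so by (I3) $v$ is a head. It contributes $\theta_{j-1}$ to $\Psi_{j-1}$. The call $\mathrm{Renew}(\cdot,j)$ sweeps $v$ or an ancestor of $v$ with target level $j-1$. By the third case, this contribution disappears.

Hence $m_1$ insertions cause at most $m_1/\theta_{j-1}=4m_1/\theta_j$ such calls. In particular, the loop in Insert terminates. Also, $m_2$ updates cause at most $m_2/\theta_j$ calls, and $m_1+m_2\le m$. ∎

Set $w_i=(1+1/\kappa)^{t-i}$ for $0\le i\le t$. Then $w_i\ge1$ and $w_i-w_{i+1}=w_{i+1}/\kappa$.

**Lemma A.5.** All sweeps made during these $m$ operations take $O(mDw_0)$ time in total.

*Proof.* Give a sweep at $u$ whose target has grade $i$ the *charge* $2^iw_i|u|$. By Lemmas A.1 and A.2, its time outside recursive calls is $O(h)$ times its charge. Let $W$ be the total charge. It suffices to show $hW=O(mDw_0)$.

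Call a sweep *primary* if Renew starts it. Call a recursive sweep *heavy* if line 6 chose $y\in\{0,q\}$ for its piece, and *light* if it chose $y=2q$. Accordingly, write

$$
W=W_{\rm prim}+W_{\rm light}+W_{\rm heavy}.
$$

*Primary sweeps.* A sweep started by $\mathrm{Renew}(\cdot,j)$ has charge at most $2\theta_jw_0$. By Lemma A.4,

$$
W_{\rm prim}\le8mLw_0. \tag{1}
$$

*Light sweeps.* Consider a sweep at $u$ with target grade $i<t$. If it chooses $y=2q$ in a piece $Q$, then $M_{2q}<M_0/4\le|Q|/4$. The pieces partition the memories of $u$. Its light calls therefore have total charge at most $2^{i+1}w_{i+1}|u|/4$, which is at most half of its own charge. Summing over all sweeps gives

$$
W_{\rm light}\le W/2. \tag{2}
$$

*Heavy sweeps.* Give weight $w_i$ to each internal node with a retired tag of grade $i$, and weight zero to all other nodes. Define

$$
\Phi=\sum_v|v|\cdot\mathrm{weight}(v).
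$$

Equivalently, $\Phi$ sums over all memories the weights on their paths. It is nonnegative and starts the epoch at zero. Adding a memory raises it by at most $Dw_0$. Restriction, the creation of fresh nodes, and collapsing a piece to a leaf do not raise it.

The only other change comes from line 1 of Sweep. Let the target have grade $i$. By Lemma A.2 and legality, at most $h2^i$ fresh nodes on each path are retagged, and each gains weight $w_i$. The resulting gain in $\Phi$ is at most $h$ times the charge of the sweep. Over all sweeps, these gains total at most $hW$. By Lemma A.2, every retired node that is retagged moves to a higher grade and loses weight.

We now bound these losses from below. Suppose a sweep with target $\ell^+$ of grade $i$ chooses $y\in\{0,q\}$ in some piece, where $q=q_i$. Then $M_{y+q}\ge M_y/2$. The sequence $M_0,M_1,\dots$ is nonincreasing, because the nodes tagged $\ell^+$ are closed under taking ancestors in the piece. So the nodes tagged $\ell^+$ at depth $y$ or more have total size at least $qM_y/2$.

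Line 1 of the recursive calls moves all of these nodes to grade $i+1$. The resulting loss in $\Phi$ is at least

$$
\frac{w_{i+1}}{\kappa}\cdot\frac{16\kappa h\,2^iM_y}{2}
=4h\cdot2^{i+1}w_{i+1}M_y .
$$

This is $4h$ times the total charge of those calls. Each loss is counted only for the call in which it occurs. Since $\Phi\ge0$,

$$
4hW_{\rm heavy}\le mDw_0+hW. \tag{3}
$$

Combining (1)–(3) gives

$$
W\le8mLw_0+\frac W2+\frac W4+\frac{mDw_0}{4h}.
$$

The total $W$ is finite by Lemmas A.3 and A.4. Rearranging, and using $D\ge32hL$, we obtain $hW\le(32hL+D)mw_0\le2mDw_0$. ∎

*Proof of Theorem 3.3.* A query follows one path and scans one leaf. Both its worst-case and its average bound follow from Theorem 3.2.

Outside sweeps, each other operation costs $O(D+c\log n)$, plus $O(D)$ for each call to Renew. By Lemma A.4 there are at most $\sum_{j\ge1}4m/\theta_j\le4m/3$ such calls. With Lemma A.5, the $m$ operations cost $O(m(Dw_0+c\log N))$ in total.

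It remains to pay for starting the next epoch. Since $n\le2N+1$, this costs $O(hL(N+1))$ by Lemma A.1. There are two cases.

- If $n\notin[N/2,2N]$, the epoch contained at least $\max\{1,N/2\}$ insertions and removals. We charge $O(hL)$ to each.
- Otherwise $N\ge1$ and $P>4hLn\ge2hLN$, whereas $P\le hLN$ at the start. The quantity $P$ grows only when an inserted key is routed or Push evaluates a new router, and by at most one per evaluation. The operations of the epoch have therefore already made at least $hLN$ evaluations. Starting the next epoch increases their cost by only a constant factor.

This proves the general bound, as $w_0=(1+1/\kappa)^t$.

For $\kappa=t$ we have $w_0\le e$ and $D=O(K\log n(\log\log n)^2)$, which gives part 1.

For $\kappa=\lceil2/\varepsilon\rceil$ we have $D=O(K\log n\log\log n)$ and

$$
w_0\le e^{t/\kappa}=L^{1/(\kappa\ln2)}\le L^{3\varepsilon/4}.
$$

Hence $Dw_0=O(K\log^{1+\varepsilon}n)$, which gives part 2. ∎
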